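\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Searching with Queries of a Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A target travels around a circle at constant velocity, and is sought through binary queries whose noise grows with the size of the queried set. Kaspi, Shayevitz and Javidi gave the maximal rate of non-adaptive search in this model, together with a random coding error exponent. We give a short proof of their theorem in which all queries have the same size, so that the noise is independent of the codebook. The proof yields the maximal rate for both known and unknown velocity, with no speed limit. It also yields the stated exponent, except for unknown velocity at rates below an explicit threshold. In that range we show that the original claim is false in general, and prove a corrected one.
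\end{abstract}

\section{Introduction}
A point moves at constant velocity on a circle of unit length. Once per time unit an agent names a subset of the circle and is told whether the point lies in it. For a set of measure $q$, the answer is wrong with probability $p[q]$. The agent fixes all $N$ sets in advance, and must then report the position and the velocity to within $2^{-NR}$. We ask how large the rate $R$ can be, and how fast the error probability can decay.

The main theorem of Kaspi, Shayevitz and Javidi \cite[Thm.~1]{KSJ14} states that the maximal rate is $\max_q I(q,p[q])$ for a known velocity and half of that for an unknown one, and that Gallager's random coding exponent is achievable. Their argument has two difficulties to overcome.

The first is that the queries come from an i.i.d.\ codebook, so their sizes fluctuate and the channel depends on the whole codebook. In \cite{KSJ14} this is handled by a concentration bound, conditioning on typical sizes, adding artificial noise, and then bounding the dependence that the conditioning creates. The journal version \cite{KSJ18} conditions in the same way. Zhou and Hero \cite{ZH21,ZH22}, who also obtain second-order terms, combine concentration with a change of measure.

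The second is that the trajectories of different targets overlap. Lemma~1 of \cite{KSJ14} asserts that distant trajectories meet at most once. However, two targets with a common starting point and velocities $0$ and $\frac12$ meet at every even time. The later treatments \cite{KSJ18,ZH22} impose a speed limit and pay for the overlaps with a loss in rate, so their bounds match only as that limit tends to zero. We know of no earlier complete proof of the rate formula for unrestricted velocity.

This note makes three points.
\begin{itemize}
\item The first difficulty disappears if every query consists of the same number of cells. No concentration bound, typical event, added noise, change of measure or dither is needed.
\item One count settles the second: only polynomially many trajectories visit two given cells at two given times. This bounds the total number of trajectories, and also shows that those meeting the true one twice are too few to cost any rate.
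\item Those few trajectories do limit the exponent at low rates, for every non-adaptive strategy. That clause of \cite[Thm.~1]{KSJ14} therefore cannot be proved as printed. We prove it above a threshold, and show that the constant in the threshold is best possible.
\end{itemize}

Random unions of cells, maximum likelihood decoding of trajectories, and the idea of counting trajectories are taken from \cite{KSJ14,KSJ18}. The error bound is Gallager's \cite{Gallager}. Pools of a fixed size, and sorting competitors by their overlap with the truth, are familiar devices in group testing; see \cite{AS12} for the latter. Our count uses the fact that a digital line segment is determined by two moments \cite{MSZ93}, which we prove by Chow's argument for threshold functions \cite{Chow}. The converse is that of \cite{KSJ14}, with the quantization step replaced by the continuum Fano inequality \cite{DW13} in its data processing form \cite{CGZ}.

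\section{Preliminaries}
\subsection{Notations}
Logarithms are to base $2$, $h$ is the binary entropy function, and $|a-b|_c$ is the distance on the circle $\mathbb{R}/\mathbb{Z}=[0,1)$. Both Lebesgue measure and cardinality are written $|\cdot|$. Let $I(q,p)$ be the mutual information across a binary symmetric channel BSC$(p)$ with a $\mathrm{Bern}(q)$ input, and let $\beta(p)=2\sqrt{p(1-p)}$. For $Q=\mathrm{Bern}(q)$, $P=\mathrm{BSC}(p[q])$ and $\rho\in[0,1]$, Gallager's function is
\begin{equation*}
E_0(\rho,q)=-\log\sum_y\Big(\sum_x Q(x)P(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\end{equation*}
It is nonnegative and concave in $\rho$, and vanishes at $\rho=0$ with slope $I(q,p[q])$ \cite[Thm.~5.6.3]{Gallager}. Expanding the squares gives
\begin{equation}\label{eq:E01}
2^{-E_0(1,q)}=1-2q(1-q)\big(1-\beta(p[q])\big).
\end{equation}

\subsection{Setup}
We use the model of \cite{KSJ14}. A \emph{noise function} is a continuous non-decreasing map $p:(0,\frac12]\to[0,\frac12)$, extended to $0$ by continuity. At time $n$ the target is at $w_n=w_0+nv \bmod 1$, where $w_0,v\in[0,1)$. A \emph{non-adaptive strategy} selects measurable sets $S_1,\dots,S_N$ with $|S_n|\le\frac12$ in advance, possibly at random, and observes
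\begin{equation*}
Y_n=X_n\oplus Z_n,\qquad X_n=\mathbf{1}(w_n\in S_n).
\end{equation*}
Given the queries, the $Z_n\sim\mathrm{Bern}(p[|S_n|])$ are independent. From the queries and the answers the strategy forms estimates $\wh w_N,\wh v$. It has \emph{resolution} $\delta$ and \emph{error probability} $\eps$ if, whatever $w_0$ and $v$ are, both $|\wh w_N-w_N|_c\le\delta$ and $|\wh v-v|_c\le\delta$ hold with probability at least $1-\eps$.

A rate $R>0$ is \emph{achievable} if one can have $\delta=2^{-NR}$ and $\eps\to0$ along a sequence $N\to\infty$. The supremum of these rates is the \emph{maximal targeting rate}. A \emph{reliability} $E$ is achievable at rate $R$ if one can have $\eps\le 2^{-NE+o(N)}$. Exponents are thus measured to first order in $N$, as they are in the proof in \cite{KSJ14}.

\section{Non-adaptive Strategies}
Let $q^*$ maximize $I(q,p[q])$ over $(0,\frac12]$, and call the maximum $I^*$. It exists because this function is continuous, positive, and tends to $0$ with $q$. Put $\kappa=1$ if the velocity is known and $\kappa=\frac12$ if it is not, and define
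\begin{equation*}
E_r(R,q^*)=\max_{0\le\rho\le1}\big\{E_0(\rho,q^*)-\rho R/\kappa\big\}.
\end{equation*}

\begin{theorem}\label{thm:main}
For every noise function, non-adaptive search has maximal targeting rate $\kappa I^*$. At each rate $0<R<\kappa I^*$, the reliability $E_r(R,q^*)$ is achievable for a known velocity, and the reliability
\begin{equation}\label{eq:min}
\min\big\{E_r(R,q^*),\ \tfrac12E_0(1,q^*)\big\}
\end{equation}
is achievable for an unknown velocity.
\end{theorem}

This is \cite[Thm.~1]{KSJ14}, apart from the second entry in \eqref{eq:min}. Section~\ref{sec:low} shows that this entry has no effect when $R\ge\frac14E_0(1,q^*)$, and that the statement is false without it.

\subsection{Proof of Converse}
Let $\Theta$ be the unknown parameter, $w_N$ or $(w_N,v)$, and draw it uniformly. Fix a value of the strategy's randomness for which the average error probability is at most $\eps$. Each $w_n$ is uniform, so $X_n\sim\mathrm{Bern}(q_n)$ with $q_n=|S_n|$. Therefore
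\begin{align*}
I(\Theta;Y^N)&\le\sum_{n}\big(H(Y_n)-h(p[q_n])\big)\\
&=\sum_n I(q_n,p[q_n])\le NI^*.
\end{align*}
The search succeeds with some probability $a\ge1-\eps$. If $\Theta$ were independent of $Y^N$, it would succeed with probability $b=(2\delta)^{1/\kappa}$, for $\delta<\frac12$. Data processing for relative entropy gives
\begin{equation*}
I(\Theta;Y^N)\ge a\log\frac1b-h(a)\ge\frac{1-\eps}{\kappa}\log\frac1{2\delta}-1.
\end{equation*}
Set $\delta=2^{-NR}$, divide by $N$, and let $N\to\infty$ and $\eps\to0$. This gives $R\le\kappa I^*$.

\subsection{Proof of Achievability}
Let $\delta=2^{-NR}$, $M=\lceil 2N/\delta\rceil$ and $q=\fl{q^*M}/M$, so that $q\to q^*$. Cut the circle into $M$ equal cells. The \emph{trajectory} of a target is its sequence of cells $(\fl{Mw_n})_{n=1}^N$.

The queries are drawn independently, each as the union of a uniformly random set of \emph{exactly} $qM$ cells. The noise is then i.i.d.\ $\mathrm{Bern}(p[q])$ and independent of the queries. The agent picks a trajectory of maximum likelihood, and reports the final position and the velocity of any target that has this trajectory.

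Fix the true target. Two trajectories \emph{meet} at time $n$ if their $n$th cells coincide.

\begin{lemma}\label{lem:gal}
Let $\mathcal F$ be a family of trajectories, each differing from the true one precisely at the times in a set $D$. For every $\rho\in[0,1]$, the agent picks a member of $\mathcal F$ with probability at most
\begin{equation*}
(2|\mathcal F|)^\rho\,2^{-|D|E_0(\rho,q)}.
\end{equation*}
\end{lemma}
\begin{proof}
Outside $D$ the likelihood factors agree with the true ones, so we restrict all sequences to $D$. Let $x$ be the true clean answers, $y$ the observed ones, and $x'$ the clean answers for a given member of $\mathcal F$. Write $Q$ and $P$ for the products over $D$ of $\mathrm{Bern}(q)$ and BSC$(p[q])$. Then $(x,y)$ has law $Q(x)P(y|x)$.

Given $(x,y)$, the bits $x'_n$ are independent, and each is a draw from the remaining $M-1$ cells. Since $M\ge2N$,
\begin{equation*}
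\Pr(x'\mid x,y)\le\Big(\frac M{M-1}\Big)^{N}Q(x')\le2Q(x').
\end{equation*}
Put $s=1/(1+\rho)$. By Markov's inequality, the union bound and $\min\{1,u\}\le u^\rho$, the conditional probability that some member has $P(y|x')\ge P(y|x)$ is at most
\begin{equation*}
\Big(2|\mathcal F|\sum_{x'}Q(x')\frac{P(y|x')^s}{P(y|x)^s}\Big)^{\rho}.
\end{equation*}
As $1-s\rho=s$, the average of this over $(x,y)$ is
\begin{equation*}
(2|\mathcal F|)^\rho\sum_y\Big(\sum_xQ(x)P(y|x)^s\Big)^{1+\rho},
\end{equation*}
and the sum factors into $2^{-|D|E_0(\rho,q)}$.
\end{proof}

\emph{Known velocity.} By rotating the queries with the target we may take $v=0$. There are then $M$ trajectories, and no two of them meet. Lemma~\ref{lem:gal} gives
\begin{equation}\label{eq:known}
\eps\le(2M)^\rho\,2^{-NE_0(\rho,q)}.
\end{equation}

\emph{Unknown velocity.} Here we need one count.

\begin{lemma}\label{lem:count}
At most $4N^6$ trajectories visit two prescribed cells at two prescribed times $i<j$.
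\end{lemma}
\begin{proof}
A trajectory is the reduction modulo $M$ of $(\fl{f(n)})_{n=1}^N$, where $f(n)=M(w_i+(n-i)v)$ is a real affine function. The integer $\fl{f(i)}$ is prescribed. The integer $\fl{f(j)}\in[0,MN)$ is prescribed modulo $M$, so it has at most $N$ possible values. Fix one of them.

Any two such functions $f,g$ now differ by less than $1$ at both $i$ and $j$. Their slopes differ by less than $2$, so $|\fl{f(n)}-\fl{g(n)}|<2N$ for $1\le n\le N$. Hence the pair of integers
\begin{equation*}
\Big(\sum_n\fl{f(n)},\ \sum_n n\fl{f(n)}\Big)
\end{equation*}
takes at most $2N^2\cdot2N^3$ values. This pair determines the trajectory. Indeed, if $f$ and $g$ share it then, as $f-g$ is affine,
\begin{equation*}
\sum_n\big(f(n)-g(n)\big)\big(\fl{f(n)}-\fl{g(n)}\big)=0,
\end{equation*}
whereas every term with $\fl{f(n)}\ne\fl{g(n)}$ is positive.
\end{proof}

If the chosen trajectory meets the true one at two consecutive times, then $|\wh v-v|_c\le2/M$ and $|\wh w_N-w_N|_c\le2N/M\le\delta$, so the search succeeds. An error therefore comes from a trajectory of one of two kinds.
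\begin{itemize}
\item It meets the true one at most once. These trajectories form $N+1$ families as in Lemma~\ref{lem:gal}, with $|D|\ge N-1$. By Lemma~\ref{lem:count} at times $1$ and $2$, each family has at most $4N^6M^2$ members.
\item It meets the true one at least twice, but never at consecutive times, so that $|D|\ge(N-1)/2$. By Lemma~\ref{lem:count} there are at most $\binom N2 4N^6\le2N^8$ of these. We apply Lemma~\ref{lem:gal} to each one separately, with $\rho=1$.
\end{itemize}
Adding the two contributions,
\begin{equation}\label{eq:unknown}
\begin{split}
\eps\le{}&(N+1)(8N^6M^2)^\rho\,2^{-(N-1)E_0(\rho,q)}\\
&+4N^8\,2^{-(N-1)E_0(1,q)/2}.
\end{split}
\end{equation}

The bounds \eqref{eq:known} and \eqref{eq:unknown} hold for every target. We have $M=2^{NR+o(N)}$, and $E_0(\rho,q)\to E_0(\rho,q^*)$ by continuity, so the best choice of $\rho$ gives the stated reliabilities. They are positive for $R<\kappa I^*$, because $E_0(\cdot,q^*)$ has slope $I^*$ at $0$ and $E_0(1,q^*)>0$ by \eqref{eq:E01}. Every such rate is thus achievable, and Theorem~\ref{thm:main} is proved.

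\begin{remark}
Suppose the velocity, taken in $[-\frac12,\frac12)$, is known to satisfy $|v|\le v_{\max}$, and the agent considers only such targets. Two meetings at most $1/(4v_{\max})$ apart then force $|\wh v-v|\le2/M$, because the relative displacement between them is at most half a turn. An erroneous trajectory thus has at most $4v_{\max}N+1$ meetings, and the factor $\frac12$ in \eqref{eq:min} may be replaced by $1-4v_{\max}$. The exponent of \cite{KSJ14} is recovered at all rates as $v_{\max}\to0$.
\end{remark}

\section{Reliability at Low Rates}\label{sec:low}
This section compares \eqref{eq:min} with the exponent claimed in \cite{KSJ14}; the proof above does not depend on it. The velocity is unknown throughout. Let
\begin{equation*}
R_0=\tfrac14E_0(1,q^*).
\end{equation*}
By concavity of $E_0$, this is at most half the maximal targeting rate.

\begin{theorem}\label{thm:low}
(i) The reliability \eqref{eq:min} equals $E_r(R,q^*)$ for $R\ge R_0$, and equals $2R_0$ for $R\le R_0$.

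(ii) For every $\gamma\in(0,1)$ there is a noise function, with $q^*<\frac12$, for which non-adaptive search cannot achieve reliability $2(1+\gamma)R_0$ at any positive rate. In particular, it cannot achieve $E_r(R,q^*)$ at any rate $0<R\le(1-\gamma)R_0$.
\end{theorem}

So in a statement covering all noise functions, neither the threshold $R_0$ nor the value $2R_0$ can be improved by a constant factor.

\subsection{Proof of the Threshold}
Taking $\rho=1$ gives
\begin{equation}\label{eq:line}
E_r(R,q^*)\ge4R_0-2R,
\end{equation}
which is at least $2R_0$ for $R\le R_0$. For $R\ge R_0$, the next lemma gives $E_0(\rho,q^*)-2\rho R\le2R_0$ for all $\rho$. Together these prove (i).

\begin{lemma}
For $0\le\rho\le1$, $E_0(\rho,q)\le\frac{1+\rho}2E_0(1,q)$.
\end{lemma}
\begin{proof}
We may assume $\rho>0$. Hold the crossover probability $p$ fixed, and let only the input probability $q\in[0,\frac12]$ vary. Put $r=1+\rho$, $a=(1-p)^{1/r}$, $b=p^{1/r}$ and $F=2^{-2E_0(\rho,q)/r}$. Then
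\begin{align*}
F^{r/2}&=\big((1-q)a+qb\big)^r+\big((1-q)b+qa\big)^r\\
&=2\Big(\frac{a+b}2\Big)^r\sum_{k\ge0}\binom r{2k}\Big(\frac{a-b}{a+b}\Big)^{2k}(1-4z)^k,
\end{align*}
where $z=q(1-q)$. Since $1<r\le2$, every $\binom r{2k}$ is nonnegative and $2/r\ge1$. Hence $F$ is convex in $z\in[0,\frac14]$. By the first line, at $z=0$ it has value $1$ and slope
\begin{equation*}
2(a^\rho b+b^\rho a-1)\ge2(\beta(p)-1),
\end{equation*}
where we used the AM--GM inequality. So $F\ge1-2z(1-\beta(p))$, which is $2^{-E_0(1,q)}$ by \eqref{eq:E01}.
\end{proof}

\subsection{Proof of Sharpness}
Assume $p[0]>0$. We first show that no reliability larger than
\begin{equation*}
B=\max_{0\le q\le1/2}\ q\log\frac1{\beta(p[q])}
\end{equation*}
is achievable. Draw $w_0$ uniformly, and independently let $v$ be $0$ or $\frac12$ with equal probability. A strategy with resolution $\delta<\frac14$ must decide between these two velocities.

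Condition on $w_0$ and on the strategy's randomness. Let $P_0,P_1$ be the two laws of $Y^N$, let $L=\log(P_0/P_1)$, and let $D$ be the set of times at which the two clean answers differ. Then $\sum_y\sqrt{P_0P_1}=2^{-\Delta}$, where
\begin{equation*}
\Delta=\sum_{n\in D}\log\frac1{\beta(p[|S_n|])}.
\end{equation*}
Under the law $2^{\Delta}\sqrt{P_0P_1}$, the bits $(Y_n)_{n\in D}$ are independent and fair. So $L$ is a sum of at most $N$ independent symmetric terms, each bounded by $\lambda=\log(1/p[0])$, and $|L|$ has mean at most $\lambda\sqrt N$. By Jensen's inequality, the conditional error probability is at least
\begin{align*}
\frac12\sum_y\min\{P_0,P_1\}&=\frac12\sum_y\sqrt{P_0P_1}\,2^{-|L|/2}\\
&\ge2^{-1-\Delta-\lambda\sqrt N/2}.
\end{align*}
The two targets coincide at even times, so $D$ contains only odd times. Given the queries, an odd $n$ lies in $D$ with probability at most $2|S_n|$. Thus $\mathbb E\Delta\le(N+1)B$, and a second use of Jensen's inequality gives
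\begin{equation*}
\eps\ge2^{-1-(N+1)B-\lambda\sqrt N/2}.
\end{equation*}

It remains to choose the noise function. For $\alpha\in(0,\frac12)$ and $\eta\in(0,1)$, let
\begin{equation*}
p[q]=\tfrac12\big(1-\eta g(q)\big),\qquad g(q)=\min\{1,\alpha/q\}.
\end{equation*}
Put $c=\eta^2\log e$. As $\eta\to0$, Taylor expansion gives, uniformly in $q$,
\begin{align*}
I(q,p[q])&=2c\,q(1-q)g(q)^2+O(\eta^4),\\
E_0(1,q)&=c\,q(1-q)g(q)^2+O(\eta^4),\\
-q\log\beta(p[q])&=\tfrac12c\,q\,g(q)^2+O(\eta^4).
\end{align*}
Both $q(1-q)g(q)^2$ and $qg(q)^2$ have their unique maximum at $q=\alpha$. Hence $q^*\to\alpha$ and $B/(2R_0)\to1/(1-\alpha)$. Taking first $\alpha$ and then $\eta$ small gives $q^*<\frac12$ and $B<2(1+\gamma)R_0$. The last assertion of (ii) now follows from \eqref{eq:line}.

\begin{remark}
The failure also occurs for ordinary noise functions. For $p[q]=0.1+0.7q$, which \cite{KSJ14} uses to plot the known velocity exponents, numerical evaluation gives $q^*\approx0.15$ and $B\approx0.047$. The claimed exponent tends to $E_0(1,q^*)\approx0.073$ as $R\to0$.
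\end{remark}

\section{Conclusions and Further Research}
With queries of a fixed size, the achievability of the non-adaptive targeting rate reduces to Gallager's bound and a count of the trajectories through two cells. An unknown velocity costs exactly a factor of two in rate, however fast the target may move. Its other cost is in reliability at low rates, where velocities that differ by $\frac12$ are hard to tell apart. The adaptive results of \cite{KSJ14} concern a known velocity, and this correction does not affect them.

Theorem~\ref{thm:low} is sharp over the class of all noise functions. We have not determined the best reliability below $R_0$ for an individual noise function. Queries designed to separate antipodal cells may improve on $2R_0$ there.

\end{document}
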